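# A short proof of the finite element error estimate for the viscous Burgers equation under Riccati feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the viscous Burgers equation on a bounded convex or $C^2$ domain of dimension at most three, stabilized near a non-constant steady state by a localized interior control in Riccati feedback form. A theorem of Akram gives the order $h^{2(1-\epsilon)}$, uniformly in time, for the conforming finite element approximation of the stabilized solution and of the control. It assumes small compatible data in $H^3$ and a dissipative discrete closed loop operator. We give a short proof, which includes the required convergence of the Riccati operators. It uses only small data in $H^2\cap H^1_0$, small $h$, and the usual approximation property of the $L^2$ projection. Dissipativity is not needed. An appendix shows that $\epsilon=0$ is admissible under the same hypotheses.

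**Keywords.** Burgers equation, feedback stabilization, algebraic Riccati equation, finite elements.

**MSC.** 93D15, 65M15, 65M60.

## 1. Introduction

The viscous Burgers equation combines diffusion with quadratic convection and is a common test problem in flow control. Its feedback laws are computed after discretization, so one needs to know that the discrete closed loop follows the continuous one for all times.

### 1.1. Model problem

Throughout, $\Omega\subset\mathbb R^d$, $d\le 3$, is a bounded connected open set that is convex or of class $C^2$. We write $D=H^2(\Omega)\cap H^1_0(\Omega)$, and $\chi$ denotes multiplication by the indicator function of a non-empty open set $\mathcal O\subset\Omega$. Functions are real valued, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega)$. Given $\eta>0$, $\nu_0\in\mathbb R$, $\mathbf v\in\mathbb R^d$ and $f_s\in L^2(\Omega)$, the controlled equation is

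$$y_t+y\,\mathbf v\cdot\nabla y-\eta\Delta y+\nu_0y=f_s+\chi U\ \text{ in }\Omega\times(0,\infty),\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Let $y_s\in D$ be a steady state for $U=0$, and fix any decay rate $\omega>0$. The functions $z=e^{\omega t}(y-y_s)$ and $u=e^{\omega t}U$ satisfy

$$z'=Az+e^{-\omega t}F(z)+\chi u,\qquad F(z)=-z\,\mathbf v\cdot\nabla z.$$

Here $D(A)=D$ and $\langle A\phi,\psi\rangle=-a(\phi,\psi)$, where

$$a(\phi,\psi)=\eta\langle\nabla\phi,\nabla\psi\rangle+b(\phi,\psi),\qquad b(\phi,\psi)=\langle\mathbf v\cdot\nabla(y_s\phi)+(\nu_0-\omega)\phi,\psi\rangle. \tag{1.2}$$

For $0<h\le1$, let $V_h\subset H^1_0(\Omega)\cap L^\infty(\Omega)$ be a finite-dimensional space whose $L^2$ projection $\pi_h$ satisfies

$$\|\phi-\pi_h\phi\|+h\|\nabla(\phi-\pi_h\phi)\|\le Ch^2\|\phi\|_{H^2}\quad\text{for all }\phi\in D. \tag{1.3}$$

This is the approximation property used in [1]. It holds, for example, for piecewise linear elements on quasi-uniform meshes of a convex polytope. Define $A_h$ on $V_h$ by $\langle A_h\phi,\psi\rangle=-a(\phi,\psi)$.

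*The value $h=0$ stands for the continuous problem.* Thus $V_0=L^2(\Omega)$, $\pi_0=I$, $A_0=A$, and the index $0$ is usually omitted. The Riccati operators $P_h$ and the closed loop operators $S_h$ are defined by

$$A_h^*P_h+P_hA_h-P_h\pi_h\chi P_h+I=0,\quad P_h=P_h^*\ge0,\qquad S_h=A_h-\pi_h\chi P_h. \tag{1.4}$$

We compare the two closed loop systems

$$z'=Sz+e^{-\omega t}F(z),\qquad z(0)=z_0,\qquad u=-\chi Pz, \tag{1.5}$$

$$z_h'=S_hz_h+e^{-\omega t}\pi_hF(z_h),\qquad z_h(0)=\pi_hz_0,\qquad u_h=-\chi P_hz_h. \tag{1.6}$$

### 1.2. Literature survey

Riccati feedback for the Burgers equation was studied by Burns and Kang [7] and by Thevenet, Buchot and Raymond [17]. For linear parabolic systems, the approximation of Riccati operators was developed by Banks and Kunisch [5], Kroller and Kunisch [13], and Lasiecka and Triggiani [15, Chapter 4]. Badra and Raymond [4] treat nonconforming approximations.

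For the non-linear systems (1.5) and (1.6), the main result of Akram [1, Theorem 4.14] is

$$\|z(t)-z_h(t)\|+\|u(t)-u_h(t)\|\le Ch^{2(1-\epsilon)}\quad\text{for all }t>0,\ 0<\epsilon<1, \tag{1.7}$$

for small $h$. It assumes that $z_0\in H^3(\Omega)\cap H^1_0(\Omega)$ is small, that $Az_0\in H^1_0(\Omega)$, and that for some $\omega_P,\alpha>0$

$$\langle S_h\phi,\phi\rangle\le-\omega_P\|\phi\|^2-\alpha\|\nabla\phi\|^2\quad\text{for all }\phi\in V_h. \tag{$\mathcal A_3$}$$

Our conditions on $\Omega$ make explicit the elliptic regularity and unique continuation used there.

The proof in [1] has three parts. The first is an operator norm estimate for $P-P_h\pi_h$, for which the reader is referred to [2, Sections 5–7]. Following [15], that argument passes through resolvent error estimates and the stability of each system under the gain of the other. The second part constructs $z$ in $L^2(0,\infty;H^4)\cap H^1(0,\infty;H^2)$. The third is an energy estimate based on an elliptic projection and $(\mathcal A_3)$.

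### 1.3. Contributions

We prove (1.7) for small $z_0\in D$ and small $h$, without $(\mathcal A_3)$ (Theorem 4.2). Three observations shorten the argument.

1. The Riccati error is needed only on $D$. There $P_h\pi_h-\pi_hP$ solves a *linear* equation whose right-hand side consists of Galerkin consistency and projection errors. One integration bounds it (Theorem 3.5), and no resolvent error estimates are required.
2. We compare $z_h$ with $\pi_hz$, so the error equation contains no time derivative of $z$. A bound for $z$ in $H^2$ is then enough, and the higher regularity theory is not needed.
3. The operator $P_h$ is itself a Lyapunov function for $S_h$. The resulting smoothing estimate (Lemma 3.2) replaces $(\mathcal A_3)$ and absorbs the consistency errors.

The individual tools are known. Bounding $P_h$ by using the continuous gain in the discrete system is an idea from [15]. For Lyapunov functions built from Riccati operators, see [3]. Subtracting two Riccati equations is standard in perturbation theory; see [16] and [9, Lemma 3.4]. Theorem 4.1 is the usual linearized stability argument [10]. For discrete negative norms and for error estimates near an equilibrium, see [18] and [14].

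The proofs use only the textbook facts of Section 2. We neither use nor reprove the results of [1] for rougher data (its Theorems 3.15, 3.16 and 4.5).

### 1.4. Organization

Section 2 collects notation and classical facts. Section 3 treats the linear system and Section 4 the non-linear one. Appendix A, which is not needed for (1.7), removes the loss $\epsilon$.

## 2. Preliminaries

**Notations.** Constants may depend on the data of Subsection 1.1, and on further parameters where this is stated. They never depend on $h$ or $t$.

**Sobolev inequalities.** On $D$, the norms $\|\Delta\phi\|$ and $\|\phi\|_{H^2}$ are equivalent. Since $d\le3$,

$$D\hookrightarrow L^\infty(\Omega)\cap W^{1,4}(\Omega),\qquad \|\phi\|_{L^4}\le C\|\phi\|^{1/4}\|\nabla\phi\|^{3/4}\quad\text{for }\phi\in H^1_0(\Omega). \tag{2.1}$$

Hölder's inequality, preceded for the first term by an integration by parts, therefore gives

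$$|b(\phi,\psi)|+|b(\psi,\phi)|\le C\|\phi\|\,\|\nabla\psi\|\quad\text{for }\phi,\psi\in H^1_0(\Omega). \tag{2.2}$$

In particular, $D(A^*)=D$.

**A scale of norms.** Let $L_0=-\Delta$ with domain $D$. For $h>0$, define $L_h$ on $V_h$ by $\langle L_h\phi,\psi\rangle=\langle\nabla\phi,\nabla\psi\rangle$. Put

$$|\phi|_{s,h}=\|L_h^{s/2}\phi\|,\qquad |\phi|_s=|\phi|_{s,0}.$$

Then $|\phi|_{1,h}=\|\nabla\phi\|$, and the norms with indices $s$ and $-s$ are dual. Poincaré's inequality gives $|\phi|_{r,h}\le C|\phi|_{s,h}$ for $-2\le r\le s\le2$.

We use interpolation in two forms. The norm $|\phi|_{s,h}$ is log-convex in $s$, by Hölder's inequality. The norm of a linear map from $|\cdot|_{r,h}$ to $|\cdot|_{s,h}$ is log-convex in $(r,s)$, by the three lines theorem.

**Sylvester's equation.** Let $T_1,T_2$ generate exponentially stable semigroups, and let $X$ be a bounded operator mapping $D(T_2)$ into $D(T_1)$. Integrating the derivative of $e^{tT_1}Xe^{tT_2}\phi$ gives

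$$X\phi=-\int_0^\infty e^{tT_1}(T_1X+XT_2)e^{tT_2}\phi\,dt\quad\text{for }\phi\in D(T_2). \tag{2.3}$$

**Proposition 2.1** (sectorial forms; [12, Chapters VI and IX]). *Let $V\subset H$ be densely and continuously embedded Hilbert spaces. Let $-T$ be the operator of a bilinear form $q$ on $V$ with $|q(\phi,\psi)|\le c_1\|\phi\|_V\|\psi\|_V$ and $q(\phi,\phi)\ge c_2\|\phi\|_V^2-c_3\|\phi\|_H^2$, where $c_2>0$. Then $T$ generates an analytic semigroup on $H$, and*

$$\|e^{tT}\|+t\|Te^{tT}\|\le C(c_1,c_2,c_3)\quad\text{for }0<t\le1.$$

**Proposition 2.2** (linear quadratic regulator; [6, Part V, Chapter 1], [8, Sections 5.2 and 6.2]). *Consider $w'=Tw+Bu$ in Hilbert spaces, where $T$ generates a strongly continuous semigroup and $B$ is bounded. Let $J=\int_0^\infty(\|w\|^2+\|u\|^2)\,dt$.*

(a) *Suppose that every initial state $w_0$ admits a control with $J<\infty$. Then there is a unique bounded $\Pi=\Pi^*\ge0$ that maps $D(T)$ into $D(T^*)$ and satisfies $T^*\Pi+\Pi T-\Pi BB^*\Pi+I=0$ on $D(T)$. Moreover, $\min J=\langle\Pi w_0,w_0\rangle$.*

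(b) *The hypothesis of* (a) *holds if the semigroup is analytic, $T$ has compact resolvent, and no complex eigenvector of $T^*$ lies in $\ker B^*$.*

**Proposition 2.3** (unique continuation; [11, Section 17.2]). *If $\phi\in H^2(\Omega;\mathbb C)$ satisfies $|\Delta\phi|\le C(|\phi|+|\nabla\phi|)$ almost everywhere and vanishes on $\mathcal O$, then $\phi=0$.*

## 3. Linear system

### 3.1. Stabilizability

The existence of $P$ follows from the usual Hautus test, as in [1].

**Proposition 3.1** (continuous Riccati operator). *For $h=0$, equation (1.4) has a unique bounded solution $P$, and $P$ maps $D$ into $D$.*

*Proof.* By (2.2) and Proposition 2.1, $A$ generates an analytic semigroup. Its resolvent is compact because $D$ embeds compactly in $L^2(\Omega)$. We have

$$A^*\phi=\eta\Delta\phi+y_s\mathbf v\cdot\nabla\phi+(\omega-\nu_0)\phi,$$

and $y_s$ is bounded. By Proposition 2.3, no eigenfunction of $A^*$ vanishes on $\mathcal O$. Now apply Proposition 2.2. ∎

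The next lemma treats the continuous and discrete problems together.

**Lemma 3.2** (closed loop estimates). *Let $h\ge0$, and suppose that (1.4) has a solution with $\|P_h\|\le m$. There are $C,\gamma>0$, depending on $m$, such that:*

(a) *for $T\in\{S_h,S_h^*\}$, $-2\le r\le s\le2$ and $t>0$,*

$$|e^{tT}\phi|_{s,h}\le Ct^{-(s-r)/2}e^{-\gamma t}|\phi|_{r,h};$$

(b) *$|P_h\phi|_{2,h}\le C|\phi|_{1,h}$ and $|P_h\phi|_{-1,h}\le C|\phi|_{-2,h}$.*

*Proof.* When $h=0$, it suffices by density to take $\phi\in D$.

(a) By (2.2), $\|(T+\eta L_h)\phi\|\le C\|\nabla\phi\|\le C\|\phi\|^{1/2}|\phi|_{2,h}^{1/2}$. Young's inequality gives

$$2\langle T\phi,\phi\rangle\le-\eta\|\nabla\phi\|^2+c\|\phi\|^2,\qquad C^{-1}|\phi|_{2,h}\le\|T\phi\|+\|\phi\|\le C|\phi|_{2,h}. \tag{3.1}$$

Equation (1.4) can be written as

$$S_h^*P_h+P_hS_h=-Q_h,\qquad Q_h=I+P_h\pi_h\chi P_h\ge I. \tag{3.2}$$

Along $w=e^{tS_h}\phi$, the function $E=\|w\|^2+(c+1)\langle P_hw,w\rangle$ therefore satisfies $E'\le-\|w\|^2$ and $\|w\|^2\le E\le C\|w\|^2$. Hence $\|e^{tS_h^*}\|=\|e^{tS_h}\|\le Ce^{-2\gamma t}$ for some $\gamma>0$.

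Proposition 2.1 and the semigroup law now give $\|Te^{tT}\|\le Ct^{-1}e^{-\gamma t}$ for all $t>0$. By (3.1), this proves (a) for $(r,s)=(0,0)$, $(0,2)$ and $(2,2)$. Interpolation gives the range $0\le r\le s\le2$, and duality gives $-2\le r\le s\le0$. For $r<0<s$, write $e^{tT}=e^{tT/2}e^{tT/2}$.

(b) By (2.3) and (3.2), $P_h=\int_0^\infty e^{tS_h^*}Q_he^{tS_h}\,dt$. Part (a) with $(r,s)=(1,2)$ yields

$$\|P_hS_h\phi\|\le C\int_0^\infty|e^{tS_h}\phi|_{2,h}\,dt\le C|\phi|_{1,h}.$$

By (3.2), the same bound holds for $\|S_h^*P_h\phi\|$, and (3.1) gives the first inequality. The second is its dual. ∎

### 3.2. Finite element approximation

**Proposition 3.3** (uniform stabilizability). *There is $h_0\in(0,1]$ such that, for $0<h\le h_0$, equation (1.4) has a unique solution, and $\|P_h\|\le C$.*

*Proof.* For $w_0\in V_h$, solve $w'=A_hw+\pi_h\chi u$, $w(0)=w_0$, with the feedback $u=-\chi Pw$. Then

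$$\frac d{dt}\langle Pw,w\rangle=-2a(w,\pi_hPw)+2\langle u,\pi_hPw\rangle.$$

Lemma 3.2(b) for the continuous problem has two consequences. With (1.3), it gives $\|\nabla(I-\pi_h)Pw\|\le Ch\|\nabla w\|$. It also shows that the Riccati identity $2a(\phi,P\phi)+\|\chi P\phi\|^2=\|\phi\|^2$ extends from $D$ to $H^1_0(\Omega)$. Replacing $\pi_hPw$ by $Pw$, we obtain

$$\frac d{dt}\langle Pw,w\rangle\le-\|w\|^2-\|u\|^2+C_1h\eta\|\nabla w\|^2.$$

As in (3.1), we also have $\frac d{dt}\|w\|^2\le-\eta\|\nabla w\|^2+C_2\|w\|^2$. If $C_1C_2h\le\frac12$, it follows that

$$\frac d{dt}\Big(\langle Pw,w\rangle+C_1h\|w\|^2\Big)\le-\frac12\big(\|w\|^2+\|u\|^2\big).$$

Thus this control has cost $J\le2(\|P\|+C_1)\|w_0\|^2$. Apply Proposition 2.2(a) with $B=\pi_h\chi$. ∎

From now on $0<h\le h_0$. Lemma 3.2 then holds for the discrete and continuous problems with common constants. Define the consistency errors on $D$ by

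$$K_h=A_h\pi_h-\pi_hA,\qquad K_h^\dagger=A_h^*\pi_h-\pi_hA^*,\qquad N_h=S_h\pi_h-\pi_hS.$$

**Lemma 3.4** (consistency). *For $1\le\sigma\le2$ and $\phi\in D$,*

$$|K_h\phi|_{-\sigma,h}+|K_h^\dagger\phi|_{-\sigma,h}\le Ch^\sigma|\phi|_2.$$

*Proof.* Put $\theta=\phi-\pi_h\phi$. For $\psi\in V_h$ we have $\langle K_h\phi,\psi\rangle=a(\theta,\psi)$ and $\langle K_h^\dagger\phi,\psi\rangle=a(\psi,\theta)$. By (1.3), both are bounded in modulus by $Ch|\phi|_2|\psi|_{1,h}$. This is the case $\sigma=1$.

For $\sigma=2$, the terms involving $b$ are bounded by $Ch^2|\phi|_2|\psi|_{1,h}$, by (2.2). The remaining term is $\eta$ times

$$\langle\nabla\theta,\nabla\psi\rangle=\langle R_h\phi-\pi_h\phi,L_h\psi\rangle,$$

where $R_h$ is the Ritz projection for $-\Delta$. It is bounded by $Ch^2|\phi|_2|\psi|_{2,h}$, by (1.3) and the Aubin–Nitsche estimate $\|\phi-R_h\phi\|\le Ch^2|\phi|_2$. To recall the latter, take $g=L_0^{-1}(\phi-R_h\phi)$ and apply (1.3) to

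$$\|\phi-R_h\phi\|^2=\langle\nabla(\phi-R_h\phi),\nabla(g-\pi_hg)\rangle.$$

Interpolation gives the intermediate values of $\sigma$. ∎

**Theorem 3.5** (error estimate for the Riccati operator). *For $1\le\sigma<2$ there is $C=C(\sigma)$ such that, for all $\phi\in D$,*

(a) $\|(P_h\pi_h-P)\phi\|\le Ch^\sigma|\phi|_2$,

(b) $|N_h\phi|_{-\sigma,h}\le Ch^\sigma|\phi|_2$.

*Proof.* Let $X=P_h\pi_h-\pi_hP$. The two Riccati equations read $S_h^*P_h=-P_hA_h-I$ and $PS=-A^*P-I$. Hence, on $D$,

$$\begin{aligned}
S_h^*X&=-P_hA_h\pi_h-\pi_h-A_h^*\pi_hP+P_h\pi_h\chi\pi_hP,\\
XS&=P_h\pi_hA+\pi_h+\pi_hA^*P-P_h\pi_h\chi P.
\end{aligned}$$

Adding these identities gives

$$S_h^*X+XS=-G,\qquad G=P_hK_h+K_h^\dagger P+P_h\pi_h\chi(I-\pi_h)P. \tag{3.3}$$

By Lemma 3.2(b), Lemma 3.4 and (1.3), the first and third terms of $G\phi$ are bounded by $Ch^2|\phi|_2$ in $|\cdot|_{-1,h}$. The second is bounded by $Ch^\sigma|\phi|_2$ in $|\cdot|_{-\sigma,h}$. Thus $|G\phi|_{-\sigma,h}\le Ch^\sigma|\phi|_2$. Formula (2.3) and Lemma 3.2(a) give

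$$\|X\phi\|\le\int_0^\infty\|e^{tS_h^*}Ge^{tS}\phi\|\,dt\le Ch^\sigma|\phi|_2\int_0^\infty t^{-\sigma/2}e^{-\gamma t}\,dt.$$

The last integral is finite because $\sigma<2$. Since $\|(I-\pi_h)P\phi\|\le Ch^2|\phi|_2$, part (a) follows.

Part (b) follows from (a), Lemma 3.4 and the identity $N_h=K_h-\pi_h\chi(P_h\pi_h-P)$. ∎

## 4. Non-linear system

A *strong solution* of (1.5) is a bounded function $z:[0,\infty)\to D$ that belongs to $H^1(0,t;L^2(\Omega))$ for every $t>0$, has $z(0)=z_0$, and satisfies the equation almost everywhere.

We need two properties of $F$. By (2.1) and the product rule, $(\phi,\psi)\mapsto\phi\,\mathbf v\cdot\nabla\psi$ is bounded from $D\times D$ to $H^1_0(\Omega)$. The trace of the product vanishes because that of $\phi$ does. Hence

$$|F(\phi)-F(\psi)|_1\le C(|\phi|_2+|\psi|_2)\,|\phi-\psi|_2\quad\text{for }\phi,\psi\in D. \tag{4.1}$$

Since $F(\phi)=-\frac12\mathbf v\cdot\nabla(\phi^2)$, an integration by parts gives

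$$|\langle F(\phi)-F(\psi),g\rangle|\le C\|\phi^2-\psi^2\|\,\|\nabla g\|\quad\text{for }\phi,\psi,g\in H^1_0(\Omega)\cap L^\infty(\Omega). \tag{4.2}$$

### 4.1. Stabilizability of non-linear system

**Theorem 4.1** (local stabilization). *There are $\delta,M>0$ such that, for $z_0\in D$ with $|z_0|_2\le\delta$, system (1.5) has a unique strong solution. It satisfies $|z(t)|_2\le2M|z_0|_2$, that is, $|y(t)-y_s|_2\le2Me^{-\omega t}|z_0|_2$, for all $t\ge0$.*

*Proof.* On $C_b([0,\infty);D)$, with norm $\|z\|_*=\sup_t|z(t)|_2$, define

$$(\Phi z)(t)=e^{tS}z_0+\int_0^te^{(t-s)S}e^{-\omega s}F(z(s))\,ds. \tag{4.3}$$

By (4.1) and Lemma 3.2(a) with indices $(2,2)$ and $(1,2)$, there is $M$ such that

$$\|\Phi z\|_*\le M|z_0|_2+M\|z\|_*^2,\qquad \|\Phi z-\Phi\bar z\|_*\le M(\|z\|_*+\|\bar z\|_*)\|z-\bar z\|_*.$$

For $\delta=1/(8M^2)$, the map $\Phi$ is a contraction of the closed ball of radius $2M|z_0|_2$. Its fixed point is a mild solution that is continuous in $D$, and is therefore a strong solution.

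By (3.1) and (4.2), the difference $w$ of two strong solutions satisfies $\frac d{dt}\|w\|^2\le C\|w\|^2$, where $C$ depends on their bounds in $L^\infty(\Omega)$. This proves uniqueness. ∎

### 4.2. Error estimates

**Theorem 4.2** (error estimate for the non-linear closed loop). *In the setting of Subsection 1.1, for every $\rho>0$ there is $h_1\in(0,h_0]$ with the following property. Let $z$ be a strong solution of (1.5) with $\sup_t|z(t)|_2\le\rho$, and let $0<h\le h_1$. Then the solution of (1.6) exists for all times. For every $0<\epsilon<1$ there is $C=C(\rho,\epsilon)$ such that*

(a) $\|z(t)-z_h(t)\|\le Ch^{2(1-\epsilon)}$ *for all $t\ge0$,*

(b) $\|u(t)-u_h(t)\|\le Ch^{2(1-\epsilon)}$ *for all $t\ge0$.*

*By Theorem 4.1, this applies with $\rho=2M\delta$ to every $z_0\in D$ with $|z_0|_2\le\delta$.*

*Proof.* It suffices to prove the bounds with $h^\sigma$ for each $1\le\sigma<2$. Constants may depend on $\rho$ and $\sigma$. On the interval of existence of $z_h$,

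$$(z_h-\pi_hz)'=S_h(z_h-\pi_hz)+N_hz+e^{-\omega t}\pi_h\big(F(z_h)-F(z)\big),$$

and $z_h-\pi_hz$ vanishes at $t=0$. Hence $z_h-z=\xi+\zeta$, where

$$\begin{aligned}
\xi(t)&=(\pi_h-I)z(t)+\int_0^te^{(t-s)S_h}N_hz(s)\,ds,\\
\zeta(t)&=\int_0^te^{(t-s)S_h}e^{-\omega s}\pi_h\big(F(z_h(s))-F(z(s))\big)\,ds.
\end{aligned}$$

By (2.1) and Lemma 3.2(a) with indices $(-1,0)$ and $(-1,1)$,

$$\|e^{tS_h}\psi\|_{L^4}\le Ck(t)|\psi|_{-1,h}\quad\text{for }\psi\in V_h,\qquad k(t)=t^{-7/8}e^{-\gamma t}. \tag{4.4}$$

The kernel $k$ belongs to $L^1(0,\infty)\cap L^{9/8}(0,\infty)$.

**Estimate of $\xi$.** By (1.3) and (2.1), the term $(\pi_h-I)z$ is $O(h^2)$ in $L^2$ and $O(h)$ in $L^4$. We bound the integral in $L^2$ by Theorem 3.5(b) and Lemma 3.2(a) with indices $(-\sigma,0)$. We bound it in $L^4$ by (4.4) and Theorem 3.5(b) with exponent $1$. This gives

$$\|\xi(t)\|\le Ch^\sigma,\qquad\|\xi(t)\|_{L^4}\le Ch\quad\text{for all }t\ge0. \tag{4.5}$$

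**Estimate of $\zeta$.** The function $Y=\|\zeta\|_{L^4}$ is continuous, and $Y(0)=0$. We have $z_h^2-z^2=2z(\xi+\zeta)+(\xi+\zeta)^2$ and $\|z\|_{L^\infty}\le C$. Therefore (4.2) and (4.5) imply

$$\big|\pi_h\big(F(z_h)-F(z)\big)\big|_{-1,h}\le C\big(\|\xi+\zeta\|+\|\xi+\zeta\|_{L^4}^2\big)\le C(h^\sigma+Y+Y^2).$$

Let $[0,t_*)$ be the largest interval on which $z_h$ exists and $Y<1$. On this interval, (4.4) and Hölder's inequality give

$$Y(t)\le C\int_0^tk(t-s)e^{-\omega s}\big(h^\sigma+Y(s)\big)\,ds\le Ch^\sigma+C\Big(\int_0^te^{-9\omega s}Y(s)^9\,ds\Big)^{1/9}.$$

Since $e^{-9\omega s}$ is integrable, Gronwall's inequality for $Y^9$ yields $Y\le Ch^\sigma$ on $[0,t_*)$, with $C$ independent of $t_*$.

Use this first with $\sigma=1$, and choose $h_1$ so that $Ch_1\le\frac12$. Then $Y\le\frac12$ on $[0,t_*)$, and $z_h=z+\xi+\zeta$ stays bounded in the finite-dimensional space $V_h$. Thus $t_*=\infty$. The bound $Y\le Ch^\sigma$ now holds for all times and each $\sigma$. Together with (4.5), it proves (a).

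**Estimate of the control.** We have

$$u-u_h=\chi P_h\pi_h(z_h-z)+\chi(P_h\pi_h-P)z.$$

Part (b) follows from (a), Proposition 3.3 and Theorem 3.5(a). ∎

**Remark 4.3.** Theorem 4.2 contains [1, Theorem 4.14]. The solutions considered there are strong solutions with a prescribed bound in $L^\infty(0,\infty;H^2)$, and we impose no further smallness on them. A restriction to small $h$ is also present there, through [1, Theorems 3.14 and 3.15].

**Remark 4.4.** Dropping $(\mathcal A_3)$ matters for localized controls. Let $V_h$ consist of piecewise linear elements, and suppose that $\Omega\setminus\overline{\mathcal O}\ne\emptyset$. Fix $0\ne\phi\in C_c^\infty(\Omega\setminus\overline{\mathcal O})$, and take $\omega$ so large that $a(\phi,\phi)<0$. For small $h$, the nodal interpolant $\phi_h$ vanishes on $\mathcal O$, and

$$\langle S_h\phi_h,\phi_h\rangle=-a(\phi_h,\phi_h)>0.$$

So $(\mathcal A_3)$ fails in this situation, while Theorem 4.2 applies.

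## Appendix A. The case $\epsilon=0$

The loss $\epsilon$ comes from the non-integrability of $t^{-\sigma/2}$ at $\sigma=2$. It can be removed by an integration by parts in time, a device familiar from [18].

**Proposition A.1.** *Theorem 3.5 also holds for $\sigma=2$, and Theorem 4.2 also holds for $\epsilon=0$.*

*Proof.* Let $T\in\{S_h,S_h^*\}$. Exponential stability and (3.1) give $|(T^*)^{-1}\psi|_{2,h}\le C\|\psi\|$. By duality, $\|T^{-1}\psi\|\le C|\psi|_{-2,h}$. Integrating by parts with the primitive $(e^{\tau T}-I)T^{-1}$, we get, for absolutely continuous $g:[0,t]\to V_h$,

$$\Big\|\int_0^te^{\tau T}g(\tau)\,d\tau\Big\|\le C|g(t)|_{-2,h}+C\int_0^t|g'(\tau)|_{-2,h}\,d\tau. \tag{A.1}$$

**Step 1. The Riccati operator.** The first and third terms of $G$ in (3.3) are $O(h^2)$ in $|\cdot|_{-1,h}$, so they contribute at most $Ch^2|\phi|_2$ to $\|X\phi\|$. For the second term, take $g(\tau)=K_h^\dagger Pe^{\tau S}\phi$. Then $g(\tau)\to0$ as $\tau\to\infty$, and Lemmas 3.2 and 3.4 give

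$$|g'(\tau)|_{-2,h}\le Ch^2|e^{\tau S}S\phi|_1\le Ch^2\tau^{-1/2}e^{-\gamma\tau}|\phi|_2.$$

Letting $t\to\infty$ in (A.1), with $T=S_h^*$, we obtain $\|X\phi\|\le Ch^2|\phi|_2$. Both parts of Theorem 3.5 follow for $\sigma=2$ as before.

**Step 2. The solution.** Let $r\in\{1,2\}$ and $|\phi|_r<\infty$. Put

$$W(t)\phi=\int_0^te^{\tau S_h}g(\tau)\,d\tau,\qquad g(\tau)=N_he^{(t-\tau)S}\phi.$$

Lemma 3.2(a) gives $s|Se^{sS}\phi|_2\le C|e^{sS/2}\phi|_2\le Cs^{r/2-1}|\phi|_r$. By Step 1,

$$|g(\tau)|_{-2,h}+(t-\tau)|g'(\tau)|_{-2,h}\le Ch^2(t-\tau)^{r/2-1}|\phi|_r.$$

Use (A.1) on $(0,t/2)$, and Lemma 3.2(a) with indices $(-2,0)$ on $(t/2,t)$. This gives

$$\|W(t)\phi\|\le Ch^2t^{r/2-1}|\phi|_r.$$

A strong solution satisfies $z=\Phi z$, with $\Phi$ given by (4.3). By Fubini's theorem,

$$\int_0^te^{(t-s)S_h}N_hz(s)\,ds=W(t)z_0+\int_0^tW(t-s)e^{-\omega s}F(z(s))\,ds.$$

Here $|z_0|_2\le\rho$, $|F(z)|_1\le C\rho^2$ and $\int_0^t(t-s)^{-1/2}e^{-\omega s}\,ds\le2+1/\omega$. Hence (4.5) holds with $\sigma=2$. The estimates of $\zeta$ and of the control in the proof of Theorem 4.2 then apply unchanged. ∎
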